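# Langevin dynamics with multiscale momentum resampling attains the Cheeger rate, up to a subpolynomial factor, for analytic nonconvex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs measure $\pi_\beta\propto e^{-\beta U}$ of a fixed dissipative potential with Lipschitz gradient that is real-analytic or, more generally, subanalytic. Neither convexity nor nondegeneracy of critical points is assumed. A process that preserves $\pi_\beta$ and moves at thermal speed needs time at least of order $\sqrt\beta/h_\beta$ to relax, where $h_\beta$ is the Cheeger constant. We prove that the underdamped Langevin dynamics, with friction at most $\beta^{-1/2}$ and momentum resampled at heavy-tailed intervals, attains this limit up to a factor $\beta^{o(1)}$ as $\beta\to\infty$. The resampling rule uses only $\beta$ and the Lipschitz constant. For analytic $U$, a Metropolis-adjusted discretization with exact gradients reaches any fixed accuracy from a warm start with $O(\beta^{1/2+\varepsilon}/h_\beta)$ gradient evaluations on average. Momentum therefore gives a square-root acceleration whenever Cheeger's inequality is sharp, which includes examples with curved or singular sets of minimizers. The constants depend on $U$ and on the dimension and are not explicit.

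## 1 Introduction

Our subject is the time needed to sample from
$$\pi_\beta(\mathrm d\theta)\propto\exp(-\beta U(\theta))\,\mathrm d\theta,\qquad\theta\in\mathbb R^d,\tag{1}$$
when $U$ is nonconvex and $\beta$ is large. This is the regime of global optimization, and of Bayesian inference with much data. The basic sampler is the overdamped Langevin diffusion
$$\mathrm d\theta_t=-\nabla U(\theta_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t.\tag{2}$$
Its relaxation time is $\beta P_\beta$, where $P_\beta$ is the Poincaré constant of $\pi_\beta$. Adding momentum gives the underdamped diffusion
$$\mathrm d\theta_t=V_t\,\mathrm dt,\qquad\mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla U(\theta_t)\,\mathrm dt+\sqrt{2\gamma/\beta}\,\mathrm dB_t,\tag{3}$$
which preserves $\pi_\beta\otimes\mathcal N(0,\beta^{-1}I)$. The Euler scheme for (3), with $\nabla U(\theta)$ replaced by an unbiased estimate $H(\theta,X_n)$, is the stochastic gradient Hamiltonian Monte Carlo (SGHMC) method of Chen et al. (2014), who also allow the momentum to be resampled.

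Akyildiz and Sabanis (2024) bound the error of SGHMC by a discretization term, uniform in time, plus a term that decays at a contraction rate of (3). They observe that their nonconvex bounds show no advantage over the overdamped method, and they leave an improvement, notably in the dimension, to future work. For convex $U$, momentum replaces the relaxation time by its square root. We ask what it can achieve without convexity, and we answer this for the dependence on $\beta$ in fixed dimension.

There is a simple obstruction. A particle with speed $\beta^{-1/2}$ can carry only so much probability through a bottleneck, so relaxation takes time at least of order $\sqrt\beta/h_\beta$. Cheeger's inequality gives only the square of this as an upper bound. The gap is hard to close because Hamiltonian trajectories in a nonconvex landscape scatter and may be chaotic. We show that for analytic potentials the obstruction is the only one, up to a factor $\beta^{o(1)}$, provided the momentum is resampled on all time scales.

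**Notation.** We write $\pi=\pi_\beta$, $B_r$ for the closed ball of radius $r$ about the origin, and $\chi^2(\mu|\pi)=\operatorname{Var}_\pi(\mathrm d\mu/\mathrm d\pi)$. The perimeter $\operatorname{Per}(A)$ is the least value of $\liminf\int|\nabla f_n|\,\mathrm d\pi$ over bounded smooth $f_n\to1_A$ in $L^1(\pi)$. We set
$$h_\beta=\inf_{0<\pi(A)\le1/2}\frac{\operatorname{Per}(A)}{\pi(A)},\qquad\mathcal R_\beta=\exp\sqrt{\log\beta\,\log\log\beta}=\beta^{o(1)}.$$
The constants $c,C$ and those implicit in $\lesssim$ depend only on $U$, and on the integrator when one is used.

## 2 Main results and overview

**Assumption 2.1.** $U\ge0$, $\nabla U$ is $L$-Lipschitz, and $\langle\nabla U(\theta),\theta\rangle\ge a|\theta|^2-b$ for some $a,b>0$.

This follows from the local conditions of Akyildiz and Sabanis (2024). We add one condition.

**Assumption 2.2.** The restriction of $U$ to every closed ball is subanalytic.

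**Remark 2.1.** Assumption 2.2 holds for all real-analytic functions and all continuous semialgebraic functions, such as piecewise polynomials. It allows many wells, degenerate saddles, and critical sets of positive dimension with singularities.

We first record the obstruction, which is a form of the classical conductance bound.

**Proposition 2.1.** Let $(\theta_t)$ have absolutely continuous paths, with $\theta_t\sim\pi$ for all $t$ and $\mathbb E[|\dot\theta_t|\mid\theta_t]\le\sqrt{d/\beta}$ for almost all $t$. If $0<\pi(A)\le1/2$, then
$$\operatorname{Corr}\big(1_A(\theta_0),1_A(\theta_t)\big)\ge1-t\sqrt{d/\beta}\;\frac{\operatorname{Per}(A)}{\pi(A)}.$$

*Proof.* For smooth $f$ we have $\mathbb E|f(\theta_t)-f(\theta_0)|\le t\sqrt{d/\beta}\int|\nabla f|\,\mathrm d\pi$. Let $f\to1_A$ and use $2\operatorname{Var}_\pi(1_A)\ge\pi(A)$. ∎

This applies to (3) with every friction schedule and every resampling schedule.

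We now define the sampler. Fix a *block length* $\eta$ and a friction $\gamma$ with
$$\beta^{-1/2}\le\eta\le\min\{1,1/(2\sqrt L)\},\qquad0\le\gamma\le\beta^{-1/2}.\tag{4}$$
Let $J$ be the least integer with $2^J\eta\ge\sqrt\beta$. Let $N$ be a random integer with
$$\mathbb P(N=2^j)=2^{-j-2}\quad(0\le j\le J),\qquad N=0\text{ otherwise}.$$
One *cycle* draws a fresh $V\sim\mathcal N(0,\beta^{-1}I)$ and a fresh $N$, and runs (3) for $N$ blocks of length $\eta$. Every dyadic scale receives the same share of the expected running time, and $\mathbb EN=(J+1)/4\lesssim\log\beta$.

Let $K$ be the transition kernel of $\theta$ over one cycle. Its *relaxation time* is $t_{\rm rel}=k\,\eta\,\mathbb EN$, where $k$ is the least integer such that $K^k$ has norm at most $1/2$ on mean-zero functions in $L^2(\pi)$.

**Theorem 2.1.** Under Assumptions 2.1 and 2.2 there are $C$ and $\beta_0$, depending only on $U$, such that for $\beta\ge\beta_0$, all $\eta,\gamma$ as in (4), and every initial law $\mu$,
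$$\chi^2(\mu K^k|\pi)\le e^{-\lambda k}\chi^2(\mu|\pi),\qquad\lambda=\mathcal R_\beta^{-C}\,\frac{\eta\,h_\beta}{\sqrt\beta}.\tag{5}$$
Moreover,
$$\frac1{2\sqrt d}\,\frac{\sqrt\beta}{h_\beta}\le t_{\rm rel}\le\mathcal R_\beta^{C}\,\frac{\sqrt\beta}{h_\beta}.\tag{6}$$

*Proof.* See Section 4. ∎

The gain survives discretization when gradients are exact. Take $\gamma=0$, and let $\Theta_\eta$ be a symmetric composition of leapfrog steps of even order $p$ (Yoshida, 1990). It is reversible, preserves volume, and uses a number of gradients that depends only on $p$. Replace each block by the following step (Horowitz, 1991). With $\mathcal H=U(\theta)+|V|^2/2$, move from $z=(\theta,V)$ to $\Theta_\eta z$ with probability $\min\{1,e^{-\beta(\mathcal H(\Theta_\eta z)-\mathcal H(z))}\}$, and otherwise move to $(\theta,-V)$. Call the resulting cycle kernel $\widehat K$.

**Theorem 2.2.** Let Assumptions 2.1 and 2.2 hold. Fix $\varepsilon\in(0,1/2]$ and an even $p\ge80d^2/\varepsilon$, suppose $U\in C^{p+3}$, and put $\eta=\beta^{-\varepsilon}$. For all sufficiently large $\beta$ and every initial law $\mu\le M\pi$,
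$$\chi^2(\mu\widehat K^k|\pi)\le Me^{-\lambda k}+M^2e^{-\beta},$$
with $\lambda$ as in (5). In particular, an error $\chi^2\le\zeta$, with $2M^2e^{-\beta}\le\zeta\le1$, costs on average at most $\mathcal R_\beta^C\,\beta^{1/2+\varepsilon}h_\beta^{-1}\log(2M/\zeta)$ evaluations of $U$ and $\nabla U$.

*Proof.* See Section 5. ∎

**Remark 2.2.** The inequalities of Cheeger and Buser (see Ledoux, 2004) give
$$\sqrt\beta/h_\beta\lesssim\beta P_\beta\le4\big(\sqrt\beta/h_\beta\big)^2.$$
The overdamped relaxation time lies somewhere in this range. By (6), the momentum sampler is always at its lower end, up to $\beta^{o(1)}$.

**Remark 2.3.** Energy barriers are not removed, since they make $h_\beta$ exponentially small. From a cold start, $\log\chi^2(\mu|\pi)$ may be of order $\beta$. We make no claim about the dependence on $d$, or about (3) without resampling.

### 2.1 Related work and contributions

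The analyses of SGHMC by Gao et al. (2022), Chau and Rásonyi (2022) and Akyildiz and Sabanis (2024) use the contraction rate of Eberle et al. (2019). That rate depends on $U$ only through a few global constants, and it is exponentially small in $\beta$ even when there is no barrier.

Cao et al. (2023) and Lu and Wang (2022) prove square-root acceleration for convex potentials, for (3) and for randomized Hamiltonian Monte Carlo respectively. Eberle and Lörler (2024) show that no lift of (2) can gain more than a square root. When the Hessian has a negative eigenvalue of order one, the bounds of Cao et al. and Lu and Wang are only of the order of the overdamped rate. For Morse potentials, Hérau et al. (2011) give sharp spectral asymptotics at fixed friction, in which momentum changes a constant prefactor. Wang and Zhu (2026) study singular wells for the overdamped dynamics.

The closest result in spirit is that of Chen et al. (1999). They show that a finite Markov chain has a lift that attains the conductance bound up to a logarithm. Their lift is built from a multicommodity flow and requires knowledge of the whole chain. Our sampler sees only the local gradient. To our knowledge, Theorem 2.1 is the first result that matches the conductance bound, up to $\beta^{o(1)}$, for all analytic potentials satisfying Assumption 2.1.

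The proof never follows an individual trajectory. Lipschitz stratifications (Mostowski, 1985; Parusiński, 1988, 1994; Halupczok and Yin, 2018) supply vector fields that almost preserve $\pi$. The momenta along these fields are almost conserved, and this forces transport. We also borrow the dyadic summation of Young (1936), the truncation method of Maz'ya (2011), and the idea of approximating by functions with few values, used by Kwok et al. (2013) to improve Cheeger's inequality. The law of $N$ is a dyadic form of the inverse-square Lévy walk (Viswanathan et al., 1999).

## 3 Preliminaries

We assume $\min U=0$ and take $\beta$ large. Put $x=\theta$ and $v=\sqrt\beta\,V$, and divide time by $\sqrt\beta$. Then (3) has generator
$$\mathcal L=v\cdot\nabla_x-\beta\nabla U\cdot\nabla_v+\gamma'(\Delta_v-v\cdot\nabla_v),\qquad\gamma'=\gamma\sqrt\beta\le1,$$
semigroup $(\mathsf P_t)$, and invariant law $\bar\pi=\pi\otimes\mathcal N(0,I)$. Set
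$$\tau=\eta/\sqrt\beta,\qquad\delta=1/\beta\le\tau,\qquad\Lambda=10d^2\log\beta.$$

We treat both samplers together. The kernel $Q$ of one block is either $\mathsf P_\tau$ (the *exact case*) or the Metropolis step (the *adjusted case*). It preserves $\bar\pi$ in both cases. For the stationary $Q$-chain $(Z_n)$, define
$$D_{n\tau}(F)=\mathbb E|F(Z_n)-F(Z_0)|^2,\qquad\mathcal E(f)=\sum_{j=0}^J\frac{D_{2^j\tau}(f)}{2^j\tau}.$$
The Dirichlet form of the cycle kernel is $\frac\tau8\mathcal E$, and $\mathcal E(f)\le8\|f\|_2^2/\tau$.

Choose $R_0\ge1$ such that $U(x)\ge2$ and $\langle\nabla U(x),x\rangle\ge|x|$ for $|x|\ge R_0$. Let $\ell_*=1+\max_{B_{R_0}}U$, and choose $R$ with $\{U\le\ell_*+1\}\subset B_{R-1}$. The normalizing constant $Z=\int e^{-\beta U}$ satisfies $\beta^{-d/2}\lesssim Z\lesssim1$. The marginal density of $x_1$ is at most $\int\beta|\partial_1U|\,\mathrm d\pi\le\sqrt{\beta L}$, so testing with a half-space gives
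$$\tau h_\beta\lesssim1.\tag{7}$$

The first lemma says that one block smooths.

**Lemma 3.1.** For measurable $f:\mathbb R^d\to[0,1]$ there is a Lipschitz $\tilde f:\mathbb R^d\to[0,1]$ with $|\nabla\tilde f|\lesssim1/\tau$ and
$$\int_\Omega\big(|\tilde f-f|^2+\tau^2|\nabla\tilde f|^2\big)\,\mathrm d\pi\lesssim\tau\,\mathcal E(f).$$
Here $\Omega=\mathbb R^d$ in the exact case and $\Omega=B_R$ in the adjusted case.

*Proof.* See Appendix B.1. ∎

The remaining estimates concern a *level* $\ell\in[-1,\ell_*]$ and are uniform in it. Put
$$W=\beta(U-\ell),\qquad E=e^{-\beta\ell}/Z,$$
so that $\pi$ has density $Ee^{-W}$. On $\{U\ge u\}$ we have $e^{-\beta U}\le e^{-(\beta-1)u}e^{-U}$, and the same holds with $\mathcal H$ in place of $U$. Hence
$$\pi(W\ge s)\lesssim e^{-s}E,\qquad\bar\pi\big(W+|v|^2/2\ge s\big)\lesssim\beta^{d/2}e^{-s}E\qquad(s\le\beta).\tag{8}$$

**Lemma 3.2.** Let $F(x,v)$ have supremum norm and Lipschitz constant at most $\beta^3$. Then $|QF-\mathsf P_\tau F|\le e^{-6\Lambda}$ on $\{W+|v|^2/2\le\beta\}$. If also $F=0$ on $\{W<-3\Lambda\}$, then $\|QF-\mathsf P_\tau F\|_{L^1(\bar\pi)}\le e^{-\Lambda}E$.

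*Proof.* See Appendix B.2. ∎

For $T\in[\delta,4R]$, let $\mathcal V_T$ be the set of vector fields $\varphi$ on $\mathbb R^d$ with
$$|\varphi|\le T,\qquad\operatorname{Lip}(\varphi)\le1,\qquad|\varphi\cdot\nabla W|\le|W|+1\ \text{ on }B_{4R}.$$
These are approximate symmetries of size $T$ near the level $\ell$. Write $\Phi^\varphi_s$ for the flow of $\varphi$. Let $\Phi$ be a composition of such flows with total duration at most $d/\Lambda$. Then $\Phi$ is $2$-bi-Lipschitz, its paths from $\{W<-3\Lambda\}$ stay in $\{W<-2\Lambda\}$, and it changes $W$ by $O(1)$ on $\{|W|\le3\Lambda\}$. Consequently
$$\int_{|W|\le3\Lambda}F\circ\Phi\,\mathrm d\pi\lesssim\int F\,\mathrm d\pi\qquad(F\ge0).\tag{9}$$

The next lemma is the only place where Assumption 2.2 is used. It says that a function almost invariant under these flows is close, on each cube, to a function with few values.

**Lemma 3.3.** For each $T\in[\delta,4R]$ there is a family $\mathcal F_T\subset\mathcal V_T$ of at most $C\Lambda$ fields with the following property. For bounded continuous $g$, put
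$$\omega_T(x)^2=\sum_{\varphi_1,\dots,\varphi_d\in\mathcal F_T}\mathbb E\,\big|g\big(\Phi^{\varphi_1}_{s_1}\circ\dots\circ\Phi^{\varphi_d}_{s_d}(x)\big)-g(x)\big|^2,$$
where the $s_i$ are independent and uniform on $[0,1/\Lambda]$. For every closed cube $\mathcal C$ of side $T$ there is a set $Y_{\mathcal C}$ of at most $C\Lambda^{2d}$ real numbers such that
$$\operatorname{dist}(g(x),Y_{\mathcal C})\le2\,\omega_T(x)\qquad(x\in\mathcal C\cap B_R).$$

*Proof.* See Appendix B.3. ∎

## 4 Proof of Theorem 2.1

We prove that every measurable $f:\mathbb R^d\to[0,1]$ with $\pi(f=0)\ge1/2$ satisfies
$$\pi(f=1)\le\mathcal R_\beta^C\,\mathcal E(f)/h_\beta+\epsilon_\beta,\tag{10}$$
where $\epsilon_\beta=0$ in the exact case and $\epsilon_\beta=C\beta^{d/2}e^{-2\beta}$ in the adjusted case. Choose the level $\ell\le\infty$ so that $E=e^{-\beta\ell}/Z$ equals $\mathcal E(f)$. Since $E\le2\beta$, we have $\ell\ge-1$. Let $\tilde f$ be given by Lemma 3.1.

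**Step 1: the case $\ell>\ell_*$.** On $B_{R_0}$ the density is at least $e^{\beta}E$. Thus $\int_{B_{R_0}}|\nabla\tilde f|^2\mathrm dx\lesssim\beta e^{-\beta}$, while $|\nabla\tilde f|\lesssim\beta$. By Morrey's inequality in $W^{1,2d}$, the oscillation of $\tilde f$ on $B_{R_0}$ is $o(1)$. We also have $\pi(B_{R_0}^c)\lesssim\beta^{d/2}e^{-2\beta}$, $\tau E=o(1)$ and $\pi(f=0)\ge1/2$. Therefore $\tilde f\le1/4$ on $B_{R_0}$, and $\pi(f=1)\lesssim\tau E+\pi(B_{R_0}^c)$. With (7), this gives (10) in the adjusted case.

In the exact case, $u=(\tilde f-1/4)_+$ vanishes on $B_{R_0}$, and integration by parts gives
$$\int u^2\Big(\beta\frac{x\cdot\nabla U}{|x|}-\frac{d-1}{|x|}\Big)\mathrm d\pi=2\int u\,\frac{x\cdot\nabla u}{|x|}\,\mathrm d\pi.$$
Hence $\|u\|_2^2\lesssim\beta^{-2}E/\tau\le\tau E$. So $\pi(f=1)\lesssim\tau E$, and (10) follows from (7).

**Step 2: flattening below the level.** From now on $\ell\le\ell_*$. By (8), $\pi(B_R^c)\lesssim e^{-\beta}E$, so the bound of Lemma 3.1 holds on $\mathbb R^d$ in both cases.

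Cover $\{W<-2\Lambda\}$ by $O(\beta^d)$ cubes of side $\delta$ contained in $\{W<-\Lambda\}$. On each cube $\int|\nabla\tilde f|^2\mathrm dx\lesssim\beta e^{-\Lambda}$, so Morrey's inequality bounds the oscillation of $\tilde f$ there by $C\beta e^{-\Lambda/(2d)}=C\beta^{1-5d}$. The image $I$ of all these cubes under $\tilde f$ therefore has length $o(1)$.

Let $q$ be the distribution function of the uniform law on $[1/4,3/4]\setminus I$. It is $3$-Lipschitz. The function $g=q\circ\tilde f$ is locally constant on $\{W<-2\Lambda\}$ and satisfies
$$0\le g\le1,\qquad|\nabla g|\lesssim\beta,\qquad\mathcal E(g)+\tau\|\nabla g\|_2^2\lesssim E,\tag{11}$$
$$\min\{\pi(g=0),\pi(g=1)\}\ge\pi(f=1)-C\tau E.\tag{12}$$

**Step 3: two estimates that close on each other.** Call $u$ a *$\Delta$-approximant* if $\|u-g\|_\infty\le\Delta$ and $\operatorname{Lip}(u)\le\beta^2$. Define
$$\mathsf B=\sup_{0<\Delta\le1}\ \Delta\inf_u\int|\nabla u|\,\mathrm d\pi,\qquad\mathsf S=\sup\ \frac1T\int|g\circ\Phi_s^\varphi-g|^2\,\mathrm d\pi.$$
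The infimum is over $\Delta$-approximants. The second supremum is over $T\in[\delta,4R]$, $\varphi\in\mathcal V_T$ and $s\in[0,1/\Lambda]$. Both quantities are finite. The first estimate below is geometric and the second is dynamical.

**Proposition 4.1.** $\mathsf B\le\mathcal R_\beta^C(\mathsf S+E)$.

*Proof.* See Appendix C.1. ∎

**Proposition 4.2.** $\mathsf S\lesssim\Lambda^3\sqrt{E\,(\mathsf B+\mathsf S+E)}$.

*Proof.* See Appendix C.2. ∎

Together they give $\mathsf S+E\le\mathcal R_\beta^C\sqrt{E(\mathsf S+E)}$, and hence $\mathsf B\le\mathcal R_\beta^CE$. For every $\frac14$-approximant $u$, the coarea inequality yields
$$\int|\nabla u|\,\mathrm d\pi\ge\int_{1/4}^{3/4}\operatorname{Per}\{u>s\}\,\mathrm ds\ge\frac{h_\beta}2\min\{\pi(g=0),\pi(g=1)\}.$$
With (12) and (7), this proves (10).

**Step 4: conclusion.** Let $f\in L^2(\pi)$ have median $0$. Apply (10) to the functions $2^{-k}\min\{(f_\pm-2^k)_+,2^k\}$ for which $2^{k+1}\le\sup f_\pm$, multiply by $4^k$, and sum. The squared increments of the unnormalized truncations add up to at most the squared increment of $f$. Also $\sum_k4^k\pi(|f|\ge2^{k+1})\ge\|f\|_2^2/16$. Hence
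$$\operatorname{Var}_\pi(f)\le\mathcal R_\beta^C\,\mathcal E(f)/h_\beta+32\,\epsilon_\beta\operatorname{osc}(f)^2,\tag{13}$$
with no last term in the exact case.

Since $\mathbb P(N=0)\ge1/2$, we have $K=(I+K')/2$ for a Markov operator $K'$ preserving $\pi$. Therefore
$$\|Kf\|_2^2\le\langle f,Kf\rangle=\|f\|_2^2-\tfrac\tau8\mathcal E(f),\tag{14}$$
and the same holds for the adjoint $K^*$. Inequalities (13) and (14) give (5) and the upper bound in (6). For the lower bound, apply Proposition 2.1 conditionally on the cycle lengths, average over them, and optimize over $A$. ∎

## 5 Proof of Theorem 2.2

Inequalities (13) and (14) hold for $\widehat K$ as well. The density $f_k$ of $\mu\widehat K^k$ with respect to $\pi$ takes values in $[0,M]$, and $32\epsilon_\beta\le e^{-\beta}$ for large $\beta$. Thus
$$\operatorname{Var}_\pi(f_{k+1})\le(1-\lambda)\operatorname{Var}_\pi(f_k)+\lambda M^2e^{-\beta}.$$
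We have $\lambda\le1$ by (7), and $\operatorname{Var}_\pi(f_0)\le M$. Iteration gives the stated bound. A cycle uses $O(\log\beta)$ evaluations on average. ∎

## 6 Applications

### 6.1 Square-root acceleration without convexity

By (6), $t_{\rm rel}=\beta^{o(1)}\sqrt{\beta P_\beta}$ whenever $P_\beta h_\beta^2=\beta^{o(1)}$. We give two families where this holds. The first consists of curved valleys.

**Corollary 6.1.** Let $U$ satisfy Assumptions 2.1 and 2.2. Suppose that $U=U_0\circ F$, with $U_0$ convex and $F$ a bi-Lipschitz homeomorphism of $\mathbb R^d$. Then $t_{\rm rel}\le\mathcal R_\beta^C\sqrt{\beta P_\beta}$.

*Proof.* Bi-Lipschitz maps and bounded changes of density alter $h_\beta$ and $P_\beta$ by bounded factors. For log-concave measures, $Ph^2$ is bounded below by a universal constant (Ledoux, 2004). ∎

The second family has minimizers on crossing hyperplanes, as the loss of a deep scalar linear network does. Let $d\ge2$ and
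$$U(\theta)=\prod_{i=1}^d\sigma(\theta_i)^2+\sum_{i=1}^d\varrho(\theta_i).\tag{15}$$
Here $\sigma$ and $\varrho$ are piecewise polynomial and of class $C^r$, for any chosen finite $r\ge2$. The function $\sigma$ is odd, bounded and nondecreasing, with $\sigma(s)=s$ on $[-2,2]$. The function $\varrho$ is even, convex, quadratic at infinity, and zero exactly on $[-1,1]$. Both assumptions hold.

**Corollary 6.2.** For (15), the overdamped relaxation time is $\beta^{1+o(1)}$, while $t_{\rm rel}=\beta^{1/2+o(1)}$.

*Proof.* Given the other coordinates, the density $\rho$ of $\theta_i$ is $e^{-\beta\varrho}$ times an even function that is nonincreasing in $|\theta_i|$. Hence $\int_s^\infty\rho\lesssim\rho(s)$ for $s\ge0$, and $\int_0^2\rho\ge c$. The first bound gives $\int|f-f(0)|\rho\lesssim\int|f'|\rho$. Using both bounds in each coordinate in turn, we get for every constant $m$
$$\int|f-m|\,\mathrm d\pi\lesssim\int|\nabla f|\,\mathrm d\pi+\int_{(0,2]^d}|f-m|\,\mathrm d\pi.$$

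Conditionally on $\theta\in(0,2]^d$, the vector $y=(\log\theta_i)_i$ is log-concave. Also $\mathbb E|y|\lesssim\log\beta$, because the density of $\theta$ is $O(\beta^{d/2})$. By Kannan et al. (1995), the law of $y$ has Cheeger constant at least $c/\log\beta$. The map $y\mapsto\theta$ is $2$-Lipschitz, so $h_\beta\gtrsim1/\log\beta$.

Next, $Z\lesssim\int_{(0,2]^d}e^{-\beta(\theta_1\cdots\theta_d)^2}\mathrm d\theta\lesssim\beta^{-1/2}(\log\beta)^{d-1}$. The box $[1/2,1]^{d-1}\times[0,\beta^{-1/2}]$ then shows that $P_\beta\ge\operatorname{Var}_\pi(\theta_1)\gtrsim(\log\beta)^{1-d}$. Since $P_\beta\le4/h_\beta^2$, both $P_\beta$ and $h_\beta$ are $\beta^{o(1)}$. ∎

### 6.2 A bound for SGHMC with momentum resampling

Let $(X_n)$ be i.i.d., with $\mathbb EH(\theta,X_0)=\nabla U(\theta)$ and $\mathbb E|H(\theta,X_0)|^2\le C_H(1+|\theta|^2)$. The local conditions of Akyildiz and Sabanis (2024) imply this. Replace each block by $n$ steps of SGHMC with step size $\eta/n$, and let $\mu_{k,n}$ be the law of $\theta$ after $k$ cycles.

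**Corollary 6.3.** In the setting of Theorem 2.1, if the initial law is at most $M\pi$, then the Wasserstein distance satisfies
$$W_2(\mu_{k,n},\pi)\le C_1n^{-1/2}+CM^{1/4}e^{-\lambda k/4},$$
where $C_1$ depends on $U,C_H,\beta,M$ and $k$, but not on $n$.

*Proof.* Couple the scheme with the exact sampler through the same cycle lengths, momenta and Brownian motion. The time horizon is at most $2k\sqrt\beta$ and the drift is Lipschitz. The accumulated gradient errors form a martingale with variance $O(1/n)$. Grönwall's lemma gives the first term. The second follows from (5) and
$$W_2(\nu,\pi)^2\le2\int|\theta|^2\,\mathrm d|\nu-\pi|\lesssim\chi^2(\nu|\pi)^{1/2}.\qquad∎$$

Thus SGHMC inherits the rate in simulated time once its step is small enough. The corollary does not bound the number of stochastic gradients needed.

## 7 Conclusions

For a fixed subanalytic dissipative potential with Lipschitz gradient, the best relaxation time achievable at thermal speed is $\sqrt\beta/h_\beta$, up to $\beta^{o(1)}$. One resampling rule attains it for all such potentials. For sufficiently smooth potentials and exact gradients, the same holds for the gradient count from a warm start, up to $\beta^{\varepsilon}$. It remains open whether a constant friction without resampling suffices, whether $\mathcal R_\beta^C$ can be reduced to a power of $\log\beta$, and how the constants depend on the dimension.

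## References

- Ö. D. Akyildiz and S. Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. *J. Mach. Learn. Res.*, 2024.
- Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
- H. N. Chau and M. Rásonyi. Stochastic gradient Hamiltonian Monte Carlo for non-convex learning. *Stochastic Process. Appl.*, 2022.
- F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- T. Chen, E. Fox and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.
- A. Eberle, A. Guillin and R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.*, 2019.
- A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.
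- X. Gao, M. Gürbüzbalaban and L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. *Oper. Res.*, 2022.
- I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.*, 2018. Numbering as in arXiv:1509.02376.
- F. Hérau, M. Hitrik and J. Sjöstrand. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *J. Inst. Math. Jussieu*, 2011.
- A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Phys. Lett. B*, 1991.
- R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
- T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.
- M. Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surveys in Differential Geometry* IX, 2004.
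- J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 2022.
- V. Maz'ya. *Sobolev Spaces*, 2nd edition. Springer, 2011.
- T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 1985.
- A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier*, 1988.
- A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 1994.
- G. M. Viswanathan et al. Optimizing the success of random searches. *Nature*, 1999.
- Y. Wang and L. Zhu. An Eyring–Kramers formula for singular wells. arXiv:2611.14603, 2026.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834, 2004.
- H. Yoshida. Construction of higher order symplectic integrators. *Phys. Lett. A*, 1990.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

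# Appendix

## A Additional lemmata

We use two published facts about bounded subanalytic families of sets.

**Covering** (Yomdin and Comte, 2004, Chapters 3–5). If the members have dimension at most $j$, then the part of any member in a ball of radius $r$ is covered by $C(r/\rho)^j$ balls of radius $\rho\le r$. The constant is uniform over the family.

**Uniform Lipschitz stratification** (Halupczok and Yin, 2018, Theorem 1.3.5, with $c=2$ in Definition 1.3.3). If the members $X$ are compact and $d$-dimensional, there are subanalytic families of closed sets
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=X,\qquad\dim X^j\le j,$$
such that $\mathring X^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, and the following estimates hold.

Let $\Pi_q$ be the orthogonal projection onto $T_q\mathring X^j$ for $q\in\mathring X^j$. Put $\rho_i=\operatorname{dist}(q,X^i)$, which is infinite if $X^i$ is empty. Let $e_1>\dots>e_m$ be the indices $i<j$ with $X^i\ne\emptyset$ and $\rho_{i-1}\ge8\rho_i$, and let $e_0=j$. Let $a_k$ be a nearest point to $q$ in $X^{e_k}$. Then, with $C$ uniform over the family,
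$$\|(I-\Pi_q)\Pi_{a_1}\cdots\Pi_{a_k}\|\le C|q-a_1|/\rho_{e_k-1}\qquad(1\le k\le m),$$
$$\|(\Pi_q-\Pi_{q'})\Pi_{a_1}\cdots\Pi_{a_k}\|\le C|q-q'|/\rho_{e_k-1}\qquad(0\le k\le m),$$
where $q'\in\mathring X^j$ and $|q-q'|\le\rho_{j-1}/4$.

Call a vector field $\xi$ *stratified* if $\Pi_q\xi(q)=\xi(q)$. The next lemma is the extension argument of Mostowski and Parusiński (see Parusiński, 1988, Proposition 1.5). We include it to show that its constant is uniform.

**Lemma A.1.** Let $z\in\mathring X^j$, let $e\in T_z\mathring X^j$ be a unit vector, and let $0<t\le\operatorname{dist}(z,X^{j-1})$ be finite. There is a stratified $C$-Lipschitz field $\xi$ on $X$ with $\xi(z)=te$ that vanishes at distance $t$ or more from $z$.

*Proof.* We first show that if $\xi$ is $1$-Lipschitz on the ambient space and stratified on $X^{j-1}$, then $q\mapsto\Pi_q\xi(q)$ is $C$-Lipschitz on $X^j$. For $q=a_0\in\mathring X^j$,
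$$\xi(q)=\sum_{k=0}^{m-1}\Pi_{a_1}\cdots\Pi_{a_k}\big(\xi(a_k)-\xi(a_{k+1})\big)+\Pi_{a_1}\cdots\Pi_{a_m}\xi(a_m).$$
By the choice of indices, $|a_k-a_{k+1}|\lesssim\rho_{e_k-1}$ and $\rho_{e_m-1}=\infty$. The two estimates therefore give
$$|(I-\Pi_q)\xi(q)|\lesssim\rho_{j-1},\qquad|(\Pi_q-\Pi_{q'})\xi(q)|\lesssim|q-q'|.$$
The second bound proves the Lipschitz estimate when $|q-q'|\le\rho_{j-1}/4$. Otherwise both points are within $5|q-q'|$ of $X^{j-1}$, and the first bound proves it.

Now start from the field $(t-|q-z|)_+e$, which vanishes on $X^{j-1}$. Project it on $X^j$, extend it to the ambient space by Kirszbraun's theorem, project it on $X^{j+1}$, and continue up to $X^d$. Finally multiply by $(1-|q-z|/t)_+$. ∎

## B Proofs of the preliminary results

In the adjusted case, the integrator and the Hamiltonian flow are $C^{p+2}$ in $(\eta,\theta,V)$ and agree to order $p$ in $\eta$. So on compact sets of $(\theta,V)$ their $C^1$ distance is $O(\eta^{p+1})$, and the rejection probability is $O(\beta\eta^{p+1})$. Our choice of $p$ gives $\eta^{p+1}\le e^{-8\Lambda}$.

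### B.1 Proof of Lemma 3.1

In the exact case, with $\kappa(t)=\int_0^te^{-\gamma's}\mathrm ds$,
$$x(t)=x+\kappa(t)v-\beta\int_0^t\kappa(t-s)\nabla U(x(s))\,\mathrm ds+n(t).$$
The noise $n$ is independent of $(x,v)$, and $\sup_{t\le\tau}|n(t)|\lesssim\tau^{3/2}$ with probability at least $1/2$. Let $y(x)$ be the value of $x(\tau)$ for $v=0$ and $n=0$.

Since $\beta L\tau^2\le1/4$, the map $y$ is $2$-Lipschitz and $v\mapsto x(\tau)-\tau v$ is $\tau/4$-Lipschitz. On the event above, $v\mapsto x(\tau)$ therefore maps $\{|v|\le2\}$ onto a set containing the ball $B(y(x),\tau)$, and it is $2\tau$-Lipschitz. It follows that the position after one block, started from $x$ with Gaussian velocity, has density at least $c\tau^{-d}$ on that ball. In the adjusted case the same holds for $x\in B_R$, by the error bounds just stated.

Let $\rho_\tau$ be a standard mollifier of radius $\tau$, and set $\tilde f=(f*\rho_\tau)\circ y$. Then $|\nabla\tilde f|\lesssim1/\tau$ and
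$$|\tilde f(x)-f(x)|^2+\tau^2|\nabla\tilde f(x)|^2\lesssim\tau^{-d}\int_{B(y(x),\tau)}|f(x')-f(x)|^2\,\mathrm dx'.$$
Integrating over $\Omega$ gives at most $CD_\tau(f)\le C\tau\mathcal E(f)$. ∎

### B.2 Proof of Lemma 3.2

Only the adjusted case needs proof. The set $\{W+|v|^2/2\le\beta\}$ lies in the compact set $\{\mathcal H\le\ell_*+1\}$. There $|QF-\mathsf P_\tau F|\lesssim\beta^4e^{-8\Lambda}$, which proves the first claim.

If $W+|v|^2/2<-4\Lambda$, both the flow and the Metropolis step end in $\{W<-3\Lambda\}$, so $QF=\mathsf P_\tau F=0$. By (8), the rest of phase space contributes at most $C\beta^{d/2}(e^{-2\Lambda}+\beta^3e^{-\beta})E\le e^{-\Lambda}E$. ∎

### B.3 Proof of Lemma 3.3

Write $\hat x=(x,U(x))$. Apply Appendix A to the family, indexed by $\ell\in[-1,\ell_*]$,
$$X=\{\hat x:x\in B_{4R}\}\cup\big(B_{4R}\times\{\ell\}\big).$$
Put $r_j(x)=\operatorname{dist}(\hat x,X^j)$, so that $r_0\ge\dots\ge r_d=0$. Let $\mathcal V_t'$ consist of the fields in $\mathcal V_t$ along whose flow lines in $B_{4R}$ every finite $r_j$ satisfies $|\dot r_j|\le r_j+\delta$.

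**Step 1: fields at a point.** Let $x\in B_R$, $1\le i\le d$ and $\delta\le t\le\min\{4R,r_{i-1}(x)+\delta\}$. Let $S\subset\mathbb R^d$ be a subspace of dimension less than $i$. We claim that some $\varphi\in\mathcal V_t'$ satisfies
$$\operatorname{dist}(\varphi(x),S)\ge ct.\tag{16}$$

If $t\le2\delta$, take a constant field of length $c\delta$ orthogonal to $S$. Otherwise $r_{i-1}(x)\ge t/2$. Fix a small constant $\alpha$. Let $j\ge i$ be the first index with $r_j(x)<\alpha^{j-i+1}t/2$, and put $t'=\alpha^{j-i}t/4$. A nearest point $z\in X^j$ to $\hat x$ satisfies $|z-\hat x|<2\alpha t'$ and $\operatorname{dist}(z,X^{j-1})\ge t'$.

Let $\hat S$ be the lift of $S$ to the tangent plane of the graph at $\hat x$. Since $j>\dim S$, there is a unit vector $e\in T_z\mathring X^j$ orthogonal to $\hat S$. Let $\xi=(\xi',\xi_{d+1})$ be the field of Lemma A.1 for $z,e,t'$. For small $\alpha$ we have $\operatorname{dist}(\xi(\hat x),\hat S)\ge t'/2$.

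The set $X^{d-1}$ is nowhere dense in the graph and in the plane. Hence $\xi$ is tangent to each of them on a dense subset, and everywhere by continuity. Define $\varphi(y)=\xi'(\hat y)$. This field is supported in $B_{3R}$, is $C$-Lipschitz, has size $O(t)$, and satisfies (16). Tangency gives
$$|\varphi(y)\cdot\nabla U(y)|=|\xi_{d+1}(\hat y)-\xi_{d+1}(y,\ell)|\lesssim|U(y)-\ell|.$$
If $a$ is a nearest point to $\hat y$ in $X^k$, then $\xi(a)\perp\hat y-a$. So along the flow, $|\dot r_k|\le|\xi(\hat y)-\xi(a)|\lesssim r_k$. Dividing $\varphi$ by a constant puts it in $\mathcal V'_t$ and proves the claim.

**Step 2: a finite family.** Fix $t\in\{\delta,2\delta,4\delta,\dots\}$ with $t\le T$, and a small constant $\alpha'$. For each $y\in\alpha't\mathbb Z^d$, choose $O(1)$ fields in $\mathcal V_t'$ whose values at $y$ are $\alpha't$-dense in $\{\varphi(y):\varphi\in\mathcal V'_t\}$. Multiply them by $\frac12(1-|\cdot-y|/t)_+$.

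Sort the resulting fields into $O(1)$ classes, each with disjoint supports, and add the fields within each class. The sums lie in $\mathcal V_t'$, because the cutoffs only slow the flows down. For every $x$ and every $\varphi\in\mathcal V_t'$, one of the sums is within $C\alpha't$ of $\varphi(x)/2$ at $x$. For small $\alpha'$, these sums therefore suffice for (16), with a smaller $c$. Let $\mathcal F_T$ consist of the sums for all such $t$.

**Step 3: a density bound.** Put $w_i=\min\{T,r_{i-1}+\delta\}$. Fix $x\in\mathcal C\cap B_R$, and choose $t_1\ge\dots\ge t_d$ from the scales of Step 2 with $t_i\le w_i(x)<2t_i$. By (16), we can successively choose $\varphi_i\in\mathcal F_T\cap\mathcal V'_{t_i}$ so that the matrix $\Xi$ with columns $\varphi_i(x)/t_i$ has determinant bounded away from zero. Its inverse is then bounded. Put
$$\Psi(s)=\Phi^{\varphi_1}_{s_1}\circ\dots\circ\Phi^{\varphi_d}_{s_d}(x),\qquad s\in[0,1/\Lambda]^d.$$

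The smaller fields act first, so the $i$-th flow runs within $dt_i/\Lambda$ of $x$. There $\varphi_i=\varphi_i(x)+O(t_i/\Lambda)$. Each later flow differs from the identity by an $O(1/\Lambda)$-Lipschitz map. Changing one coordinate of $s$ at a time, we obtain
$$\Psi(s)-\Psi(s')=\Xi u+O(|u|/\Lambda),\qquad u=\big(t_i(s_i-s_i')\big)_i.$$
Thus $|\Psi(s)-\Psi(s')|\gtrsim|u|$, and for uniform $s$ the point $\Psi(s)$ has density at most $C\Lambda^d/\prod_iw_i(x)$. Also $w_i(\Psi(s))\lesssim w_i(x)$, and $\Psi(s)\in3\mathcal C\cap B_{4R}$, where $3\mathcal C$ is the concentric cube of side $3T$. Hence the law of $\Psi(s)$ is dominated by
$$\nu(\mathrm dy)=C\Lambda^d\,1_{3\mathcal C\cap B_{4R}}(y)\,\frac{\mathrm dy}{w_1(y)\cdots w_d(y)},$$
a measure that does not depend on $x$.

**Step 4: the mass of $\nu$.** Fix scales $\rho_1\ge\dots\ge\rho_d$ from Step 2 and put $\rho_0=T$. Consider the set of $y\in3\mathcal C\cap B_{4R}$ with $\rho_i\le w_i(y)<2\rho_i$ for all $i$. It is covered by $O(1)$ balls of radius $\rho_0$.

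If $2\rho_i\le T$, the set lies within $2\rho_i$ of the projection of $X^{i-1}$ to $\mathbb R^d$, which has dimension at most $i-1$. By the covering fact, its part in a ball of radius $\rho_{i-1}$ is covered by $C(\rho_{i-1}/\rho_i)^{i-1}$ balls of radius $\rho_i$. If $2\rho_i>T$, the same is trivially true. Its volume is therefore at most
$$C\rho_d^d\prod_{i=1}^d(\rho_{i-1}/\rho_i)^{i-1}=C\rho_1\cdots\rho_d.$$
There are $O(\Lambda^d)$ choices of scales, so $\nu(\mathbb R^d)\lesssim\Lambda^{2d}$.

**Step 5: the values.** Let $Y_{\mathcal C}$ consist of the quantiles $\inf\{u:\nu(g\le u)\ge k/2\}$ for integers $1\le k\le2\nu(\mathbb R^d)$. It meets every closed interval $I$ with $\nu(g\in I)\ge1/2$. By Chebyshev's inequality and Step 3, the interval with centre $g(x)$ and radius $2\omega_T(x)$ is one of these. ∎

## C Proofs of main results

We use the cutoff $\chi=\min\{1,(2-W/\Lambda)_+\}$. It equals $1$ on $\{W\le\Lambda\}$, vanishes on $\{W\ge2\Lambda\}$, and satisfies $|\nabla\chi|\lesssim\beta1_{\{W\ge\Lambda\}}$.

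### C.1 Proof of Proposition 4.1

The function $\omega_T$ associated with $g$ vanishes on $\{W<-3\Lambda\}$. Splitting each composition into its $d$ flows, and using (8) and (9), gives
$$\int\omega_T^2\,\mathrm d\pi\lesssim\Lambda^dT(\mathsf S+E).\tag{17}$$
We will round $g$ to the grid $\Delta\mathbb Z$, with thresholds that vary in space and avoid the sets $Y_{\mathcal C}$ at each of several scales.

Let $n=\lceil\sqrt{\log\beta/\log\log\beta}\rceil$, $m=\lfloor(4R\beta)^{1/n}\rfloor$ and $T_j=4Rm^{-j}$ for $0\le j\le n$. Then $\delta\le T_n\lesssim\delta$. Take a cube of side $T_0$ whose centre is uniform in $[0,T_1)^d$. It contains $B_R$ in its interior. Subdivide it into nested generations of cubes of sides $T_j$. Let $\mathsf N\lesssim\Lambda^{2d}$ be an integer larger than every $\#Y_{\mathcal C}$, and put
$$\Delta_j=\Delta(3\mathsf N)^{-j-1},\qquad A_j=\{x\in B_R:2\omega_{T_j}(x)\ge\Delta_j\}.$$
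The sets $A_j$ do not depend on the random centre. By (17),
$$\pi(A_j)\lesssim\Lambda^dT_j(\mathsf S+E)/\Delta_j^2.\tag{18}$$

For each integer $k$ and each cube $\mathcal C$ of generation $j$, we define an interval $I_{k,\mathcal C}$. Start from the interval of the parent cube, or from $(k\Delta,(k+1)\Delta)$ if $j=0$. Divide it into $\mathsf N$ equal parts, choose a part whose interior misses $Y_{\mathcal C}$, and take its middle third. This interval has length $\Delta_j$ and distance at least $\Delta_j$ from $Y_{\mathcal C}$. By Lemma 3.3,
$$x\in\mathcal C\cap B_R\ \text{ and }\ g(x)\in\textstyle\bigcup_kI_{k,\mathcal C}\quad\Longrightarrow\quad x\in A_j.\tag{19}$$

On each cube $\mathcal C$ of generation $n$, set $u=q_{\mathcal C}\circ g$. Here $q_{\mathcal C}$ is continuous, rises linearly from $k\Delta$ to $(k+1)\Delta$ on $I_{k,\mathcal C}$, and is constant between these intervals. Then $|u-g|\le\Delta$. By (19), (18) and (11), the $\pi$-weighted variation of $u$ in $B_R$, inside the cubes, is at most
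$$\frac\Delta{\Delta_n}\,\pi(A_n)^{1/2}\|\nabla g\|_2\lesssim\frac\Delta{\Delta_n^2}\,\Lambda^d(\mathsf S+E).$$

Next consider a point of $B_R$ that lies on a face of generation $j\ge1$ and on no earlier face. The adjacent cubes have a common ancestor of generation $j-1$. So the jump of $u$ is at most $\Delta$, and by (19) it vanishes outside $A_{j-1}$. The expected $\pi$-weighted area of the faces of generation $j$ within $A_{j-1}$ is $d\,\pi(A_{j-1})/T_j$. For some choice of the centre, the total weighted variation of $u$ in $B_R$ is therefore at most
$$Cnm\Lambda^d(3\mathsf N)^{2n+2}\,\frac{\mathsf S+E}\Delta\le\mathcal R_\beta^C\,\frac{\mathsf S+E}\Delta.$$

Finally, mollify at radius $\Delta\delta$ and put $u'=\chi\,(u*\rho_{\Delta\delta})+(1-\chi)g$. Since $|\nabla g|\lesssim\beta$ and $|u-g|\le\Delta$, we have $|u'-g|\le C\Delta$ and $|\nabla u'|\lesssim\beta$. In $B_R$ the density of $\pi$ changes by a bounded factor over distance $\delta$. By (8), the region $\{W\ge\Lambda\}$ contributes $O(\beta e^{-\Lambda}E)$ to $\int|\nabla u'|\,\mathrm d\pi$. Hence
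$$\int|\nabla u'|\,\mathrm d\pi\le\mathcal R_\beta^C(\mathsf S+E)/\Delta.$$
Replacing $\Delta$ by $\Delta/C$ proves the proposition. ∎

### C.2 Proof of Proposition 4.2

Fix $\varphi\in\mathcal V_T$ and write $\Phi_s=\Phi^\varphi_s$, $\psi_s=g\circ\Phi_s-g$ and $\mathsf A=\mathsf B+\mathsf S+E$. For $s\le1/\Lambda$, the function $\chi\psi_s$ is supported in $\{|W|\le3\Lambda\}$, and $\|\psi_s\|_2^2\le T\mathsf S$. The main estimate is
$$\Big|\int\chi\psi_s\,\varphi\cdot\nabla g\,\mathrm d\pi\Big|\lesssim\Lambda^3T\sqrt{E\mathsf A}.\tag{20}$$

**Step 1: (20) implies the proposition.** Almost everywhere, $\partial_s\psi_s=\varphi\cdot\nabla\psi_s+\varphi\cdot\nabla g$. For $y(s)=\frac12\int\chi\psi_s^2\,\mathrm d\pi$, integration by parts gives
$$y'=-\frac12\int\psi_s^2\big[\chi(\operatorname{div}\varphi-\varphi\cdot\nabla W)+\varphi\cdot\nabla\chi\big]\mathrm d\pi+\int\chi\psi_s\,\varphi\cdot\nabla g\,\mathrm d\pi.$$
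Thus $y'\lesssim\Lambda y+\beta e^{-\Lambda}E+\Lambda^3T\sqrt{E\mathsf A}$. Grönwall's lemma on $[0,1/\Lambda]$, together with (8) for the region where $\chi<1$, yields $\|\psi_s\|_2^2\lesssim\Lambda^3T\sqrt{E\mathsf A}$. This is the proposition.

It remains to prove (20). Fix $s$ and put $\psi=\chi\psi_s$.

**Step 2: almost conserved momenta.** Let $\vartheta(v)\in[0,1]$ be a smooth radial cutoff, equal to $1$ for $|v|\le\Lambda$ and to $0$ for $|v|\ge2\Lambda$, with uniformly bounded first and second derivatives. Let $a(x)$ be supported in $\{|W|\le3\Lambda\}$, with $|a|\lesssim1$ and $\operatorname{Lip}(a)\lesssim\beta^2$. Define
$$G_a(x,v)=a(x)\,(\varphi(x)\cdot v)\,\vartheta(v).$$
Then $\|G_a\|_\infty\le2\Lambda T\|a\|_\infty$. In $\mathcal LG_a$, the force enters in two terms. One contains $\varphi\cdot\nabla W=O(\Lambda)$. The other contains $\nabla W\cdot\nabla\vartheta=O(\beta)$ and lives on $\{|v|\ge\Lambda\}$, which has Gaussian probability $O(e^{-\Lambda^2/4})$. Using also $\operatorname{Lip}(\varphi)\le1$ and $\gamma'\le1$, we get
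$$\|\mathcal LG_a\|_1\lesssim T\|\nabla a\|_1+\Lambda\|a\|_1.$$

Dynkin's formula, after mollification in $x$, gives $\|G_a-\mathsf P_tG_a\|_1\le t\|\mathcal LG_a\|_1$. By Lemma 3.2,
$$\|G_a-Q^nG_a\|_1\le n\|G_a-QG_a\|_1\le n\tau\big(\|\mathcal LG_a\|_1+TE\big).$$
For $t<\tau$, define $D_t$ using the stationary process with semigroup $(\mathsf P_t)$. Stationarity gives $D_{n\tau}(G)=2\langle G,G-Q^nG\rangle$, and the analogous identity for $t<\tau$. Hence, for all $t\in2^{\mathbb Z}\tau$,
$$D_t(G_a)/t\lesssim\Lambda T\|a\|_\infty\big(T\|\nabla a\|_1+\Lambda\|a\|_1+TE\big).\tag{21}$$

**Step 3: decomposition by amplitude.** Let $k_*\lesssim\Lambda$ be the least integer with $2^{-k_*}\le e^{-4\Lambda}$. For $0\le k<k_*$, choose a $2^{-k}$-approximant $u_k$ with $\|\nabla u_k\|_1\le2^k\mathsf A$. Put
$$b_k=\chi\,(u_k\circ\Phi_s-u_k),\qquad a_k=\operatorname{sign}(b_k)\,(|b_k|-3\cdot2^{-k})_+,\qquad a_{k_*}=\psi.$$
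Then $|a_k-\psi|\le5\cdot2^{-k}$. For $k<k_*$, the function $a_k$ vanishes where $|\psi|\le2^{-k}$. In particular $a_0=0$, and every $a_k$ is supported in $\{|W|\le3\Lambda\}$.

By (8) and (9), $\|\nabla a_k\|_1\lesssim2^k\mathsf A$ for $k<k_*$. The same holds for $k=k_*$, because $\|\nabla\psi\|_1\lesssim\beta e^{3\Lambda}E$. So each difference $a=a_k-a_{k-1}$ satisfies
$$\|a\|_\infty\lesssim2^{-k},\qquad\|\nabla a\|_1\lesssim2^k\mathsf A,\qquad\|a\|_1\lesssim2^kT\mathsf A.$$
The last bound follows from Chebyshev's inequality for $\psi$ when $k<k_*$, and from (8) when $k=k_*$. By (21), $D_t(G_a)/t\lesssim\Lambda^2T^2\mathsf A$ for each difference. Since $\sqrt{D_t}$ is a seminorm, $G=G_\psi$ satisfies
$$D_t(G)/t\lesssim\Lambda^4T^2\mathsf A,\qquad\|G\|_2^2\le T^3\mathsf S\lesssim T^2\mathsf A.\tag{22}$$

**Step 4: summation over time scales.** Let $z(t)=(x(t),v(t))$ be the stationary process. We use the $Q$-chain for times that are multiples of $\tau$, and the diffusion for times below $\tau$. Put
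$$I(t)=\frac1t\,\mathbb E\big[G(z(0))\,\big(g(x(t))-g(x(0))\big)\big].$$
At $t=\tau$ either process may be used. By Lemma 3.2 and (8), the two values differ by $O(TE)$. For either process, stationarity gives
$$I(t)-I(2t)=\frac1{2t}\,\mathbb E\big[\big(G(z(t))-G(z(0))\big)\big(g(x(2t))-g(x(t))\big)\big].$$
By Cauchy–Schwarz and (22),
$$|I(t)-I(2t)|\lesssim\Lambda^2T\sqrt{\mathsf A}\,\sqrt{D_t(g)/t}.$$
At the largest scale $t=2^J\tau\in[1,2)$, we have $|I(t)|\le\|G\|_2\sqrt{D_t(g)}\lesssim T\sqrt{E\mathsf A}$.

For $t<\tau$ we have $D_t(g)\le t^2\|\nabla g\|_2^2$. Hence, by (11),
$$\sum_{j=-\infty}^{J}\sqrt{\frac{D_{2^j\tau}(g)}{2^j\tau}}\lesssim\sqrt\tau\,\|\nabla g\|_2+\sqrt{(J+1)\,\mathcal E(g)}\lesssim\sqrt{\Lambda E}.$$
Summing the differences shows that $|\lim_{t\to0}I(t)|\lesssim\Lambda^3T\sqrt{E\mathsf A}$.

Finally, $g$ is Lipschitz, so $(g(x(t))-g(x(0)))/t$ is bounded in $L^2$ and converges almost surely to $v(0)\cdot\nabla g(x(0))$. Therefore
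$$\lim_{t\to0}I(t)=\mathbb E[v_1^2\vartheta(v)]\int\psi\,\varphi\cdot\nabla g\,\mathrm d\pi.$$
The Gaussian factor is at least $1/2$, which proves (20). ∎
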